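# A Short Facet Proof for Relative Ordering Inequalities in Relaxed DAG Layering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the facet theorem of Healy and Nikolov for the relative ordering inequalities of two independent nodes in a directed acyclic graph. Like them, we allow layerings of subgraphs and assume that any two nodes, real or dummy, fit together in one layer. We replace their five-step construction by a single observation, which also makes their appeal to a dimension theorem unnecessary. The result is that each inequality defines a facet once the partial layerings violating it are cut off. This proviso is absent from the original statement, and we show that it cannot be dropped.

## 1 Introduction

A hierarchical drawing of a directed acyclic graph (DAG) arranges the nodes on horizontal layers with all edges pointing downwards. In the framework of Sugiyama, Tagawa and Toda [5], the layers are chosen first, and this choice largely fixes the height and width of the picture.

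Healy and Nikolov studied this step by integer programming, with bounds on both dimensions. They introduced a layering polytope and the strong relative ordering inequalities in [1], and investigated facets of the polytope in [3]. Their branch-and-cut algorithm [2] uses a larger family, the *relative ordering (RO) inequalities*. The main theorem of that paper [2, Theorem 3] says that the RO inequalities of two independent nodes are facet-defining for the polytope of partial layerings, provided that any two nodes fit in one layer.

Their proof takes the dimension of the polytope from [3] and constructs that many linearly independent points at which the inequality is tight. The construction has five steps, three of which split in two, according to how a node is related to the given pair. We know of no shorter proof in the literature, although we know [1] and [3] only through their abstracts and their description in [2].

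Here we show that no classification of the nodes is needed. Call the pair $u,v$. Anything that conflicts both with the lowest position of $u$ and with the highest position of $v$ lies on a directed path from $u$ to $v$, and there is no such path. One subtraction then gives the dimensions of both the face and the polytope. The two extreme positions already appear in the construction of [2]. The subtraction is the standard argument that maximal cliques give facets of set packing polytopes, due to Padberg [4]. Our contribution is the path observation that replaces the case analysis. The proof uses no outside result.

One point in the statement of [2] needs correcting. The RO inequalities are derived from infeasible patterns in layerings of the *whole* graph, and partial layerings can violate them. Read literally, as including validity for all partial layerings, the theorem is false. The proof in [2] does not address validity. It establishes that the tight points have full rank, which gives a facet once the violating points are removed. We prove all of this under the same hypotheses. We also give one polytope for which the inequalities of a given pair and gap are all valid and facet-defining.

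Section 2 fixes notation. Section 3 defines the polytope and the inequalities and contains the proof. Section 4 concludes.

## 2 The Layering Problem

Let $G=(V,E)$ be a DAG with nonnegative widths $w$ on its nodes and edges, and let $H$ and $W$ be bounds on height and width. If $(y,z)\in E$, then $y$ is a *parent* of $z$ and $z$ is a *child* of $y$. Two distinct nodes are *independent* if no directed path joins them.

**Definition 1.** A *layering* assigns each node to one of the layers $1,\dots,H$, with every parent strictly above its children. An edge contributes a *dummy node*, of the same width as the edge, to each layer strictly between its ends. The layering is *feasible* if the real and dummy nodes in each layer have total width at most $W$.

Let $\varphi(z)$ be the number of nodes on a longest directed path starting at $z$. Let $\rho(z)$ be $H+1$ minus the number of nodes on a longest directed path ending at $z$. The layers available to $z$ are $L(z)=\{\varphi(z),\dots,\rho(z)\}$. Extending a path by one edge shows that

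$$\varphi(y)>\varphi(z)\quad\text{and}\quad\rho(y)>\rho(z)\qquad\text{for all }(y,z)\in E. \tag{1}$$

## 3 A Polyhedral Model of the Layering Problem

### 3.1 The Polytope of Partial Layerings

A *placement* of a node $z$ is a pair $(z,i)$ with $i\in L(z)$. Let $N$ be the set of all placements. We write $x_{zi}$ for the coordinates of $\mathbb R^N$ and $e_p$ for the unit vector of a placement $p$.

**Definition 2.** A *partial layering* is a set of placements that forms a feasible layering of an induced subgraph of $G$, possibly the empty one. The *DAG layering polytope* $P\subseteq\mathbb R^N$ is the convex hull of the incidence vectors of the partial layerings.

This is the relaxed polytope used in the proof of [2, Theorem 3]. The incidence vectors have entries 0 and 1, so they are exactly its vertices.

Two placements *clash* if they place the same node, or if they place the ends of an edge so that it does not point downwards. Suppose that $|V|\ge2$ and that any two nodes, real or dummy, have total width at most $W$. Then every single placement, and every pair that does not clash, is a partial layering, because it puts at most two nodes in each layer.

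### 3.2 Relative Ordering Inequalities

The width bound can force an order on nodes that the edges leave unordered. We begin with an example, which also shows why validity needs care.

*Example 1.* Let $G$ consist of a node $r$, two children of $r$, and two isolated nodes $u,v$. Take $H=2$, $W=3$, $w(u)=2$, and all other widths 1. The children of $r$ leave no room for $u$ in layer 1. So $r$ and $u$ fill layer 2, and $v$ goes to layer 1. The only feasible layering of $G$ therefore satisfies $x_{u1}+x_{v2}\le1$.

The partial layering $\{(u,1),(v,2)\}$ violates this inequality. Its incidence vector also satisfies every constraint of the integer program in [2] once the assignment equations are relaxed to inequalities.

In general, let $u,v$ be independent and let $\gamma\ge0$ be an integer; [2] uses $\gamma\le3$. For $k\in L(u)$ with $k+\gamma\in L(v)$, the *RO inequality* is

$$\sum_{i=\varphi(u)}^{k}x_{ui}+\sum_{i=k+\gamma}^{\rho(v)}x_{vi}\le1. \tag{2}$$

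It is used as a cut when no feasible layering of $G$ puts $v$ at least $\gamma$ layers above $u$. If any two nodes fit in a layer, the partial layering $\{(u,k),(v,k+\gamma)\}$ always violates (2). The facet property must therefore refer to what remains of $P$ after the cut. We call a vertex of $P$ *tight* if it satisfies (2) with equality.

**Theorem 1.** *Let $u,v$ be independent, let $k\in L(u)$ and $k+\gamma\in L(v)$, and suppose that any two nodes, real or dummy, have total width at most $W$. Then $P$ has $|N|$ linearly independent tight vertices. Consequently, (2) is facet-defining for every polytope $Q\subseteq\mathbb R^N$ for which it is valid and which contains the vertices of $P$ that satisfy it.*

For instance, $Q$ may be the intersection of $P$ with the half-space (2), or the convex hull of the integer points of that intersection.

*Proof.* Let $S$ be the set of placements occurring in (2). It contains $a=(u,\varphi(u))$ and $b=(v,\rho(v))$.

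*No placement clashes with both $a$ and $b$.* Indeed, by (1), the parents of $u$ are always placed above $a$, and the children of $v$ below $b$. So a placement of $z$ can clash with $a$ only if $z=u$ or $(u,z)\in E$, and with $b$ only if $z=v$ or $(z,v)\in E$. Together these would give a directed path from $u$ to $v$.

For $p\in S$, the vector $e_p$ is a tight vertex. For $p\notin S$, choose $s\in\{a,b\}$ not clashing with $p$. Then

$$e_p=(e_p+e_s)-e_s$$

is a difference of tight vertices. Hence the tight vertices span $\mathbb R^N$. They lie in $Q$, as does the origin, so $Q$ has dimension $|N|$ and the face defined by (2) has dimension $|N|-1$. ∎

It is also natural to exclude the infeasible pattern at all heights at once. Let $P_{uv}^{\gamma}$ be the convex hull of the incidence vectors of those partial layerings that contain no pair $(u,i),(v,j)$ with $j-i\ge\gamma$. When the pattern is infeasible for $G$, this polytope retains every feasible layering of $G$. It may lose some of the tight vertices used above and in [2], but these are easily replaced.

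**Corollary 1.** *Let $u,v$ be independent, and suppose that any two nodes, real or dummy, have total width at most $W$. For every $k\in L(u)$ with $k+\gamma\in L(v)$, inequality (2) is valid and facet-defining for $P_{uv}^{\gamma}$.*

*Proof.* A partial layering violating (2) contains $(u,i)$ and $(v,j)$ with $i\le k$ and $j\ge k+\gamma$, so it has been excluded. This proves validity.

In the proof of Theorem 1, a pair $\{p,s\}$ with $p\notin S$ can have been excluded only if $p$ places $u$ or $v$. For $p=(u,i)$ with $i>k$, use $s=(v,k+\gamma)$ instead. For $p=(v,j)$ with $j<k+\gamma$, use $s=(u,k)$. In both cases $s\in S$, the pair does not clash because $u,v$ are independent, and the layer of $v$ minus the layer of $u$ is less than $\gamma$. The rest of the proof is unchanged. ∎

*Remark.* In [2] the width function is extended to dummy nodes, and Step 5 of the proof there needs the width hypothesis to cover them. They cannot be exempted. Take nodes $u,v,z$ of width 1 and edges $(u,z),(v,z)$ of width 3, with $H=4$, $W=2$ and $k=\gamma=2$. Inequality (2) reads $x_{u2}+x_{v4}\le1$. The placement $(z,2)$ clashes with $(u,2)$, and together with $(v,4)$ it creates a dummy node wider than $W$. Thus all tight vertices have $x_{z2}=0$, and they do not span $\mathbb R^N$.

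## 4 Conclusions

When any two nodes fit in a layer and the violating partial layerings are cut off, the facet property of an RO inequality follows from one fact: no placement clashes with both the lowest placement of $u$ and the highest placement of $v$.

The argument depends on admitting partial layerings, as does the original one. The theorem does not carry over to the convex hull of the feasible layerings of $G$ itself. In Example 1 that hull is a single point, at which the RO inequality is strict.
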